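\documentclass{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont,url,hyperref,cite}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Gm}{G_{\min}}
\newcommand{\Ga}{G_{\max\min}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Approximating the adversarial quantum guesswork\\
in time independent of the number of messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The adversarial guesswork of a classical-quantum channel is the cost
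  of identifying its input by successive queries, under the worst prior
  and the best measurement. Avirmed, Niinomi, and Dall'Arno computed it
  exactly, in factorial time, for qubit channels with a transitive
  symmetry and a balanced cost. We consider any channel of dimension $d$
  and any non decreasing cost with values in $[0,1]$. Given query access
  to both, a randomized algorithm finds the adversarial guesswork within
  additive error $\epsilon$ in $O(1/\epsilon)^{d+O(1)}$ operations,
  whatever the number of messages. A deterministic algorithm, nearly
  linear in that number, also finds $\epsilon$-optimal strategies for
  both parties. Under the exponential time hypothesis, the exponent of
  $1/\epsilon$ must be linear in $d$. In unbounded dimension, the problem
  is NP-hard at a constant accuracy, even for transitive channels. For
  qubit channels with rational data, we compute $k$ digits of the
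  adversarial guesswork in time polynomial in $k$ and in the input length.
\end{abstract}

\section{Introduction}

Consider the following game. Alice announces a probability distribution
$p$ on a set of $N$ messages and draws a message $m$ from it. Bob names
messages one after another until he hits $m$, and pays an amount
$\gamma(t)$ if this takes $t$ attempts. His least expected payment is the
guesswork~\cite{Mas94,Ari96}. When he has no further information, he
attains it by sorting the messages according to $p$, and Alice can do no
better than to make them equally likely.

Suppose now that Bob also receives a quantum state $\bs(m)$ of dimension
$d$, the output of a classical-quantum (c-q) channel. He must then choose
a measurement, and the best one solves a semidefinite program with one
variable for each of the $N!$ orders of the
queries~\cite{CCWF15,HKDW22}. For qubits, a uniform prior, and a balanced
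cost, this program reduces to a quadratic assignment
problem~\cite{DBK22,DBK21,Dal23}. The efficient computation of the
guesswork for wider classes of ensembles is listed as open in
Ref.~\cite{MBR24}.

The version in which Alice picks $p$ so as to maximize Bob's payment is
due to Avirmed, Niinomi, and Dall'Arno~\cite{AND23}. Their main theorem
solves the assignment problem by branch and bound, with a work bound
between $(N-2)!!$ and $N!$ depending on the symmetries of the channel.
This gives the adversarial guesswork of a qubit channel whenever the
symmetry is transitive, since the uniform prior is then optimal. They
leave open the case of symmetric channels in higher dimension. For a
given prior, known results on linearly induced orders~\cite{Cov67,OR04}
reduce the number of relevant orders to a power of $N$, but one whose
exponent grows with $d$. Guesswork is mostly of interest when the
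messages are keys or passwords, and there even reading all the $N$ states
is out of reach.

Here we show that, at any fixed additive accuracy, the number of messages
is irrelevant to the complexity of the problem. No symmetry of the
channel and no balance of the cost are needed. We fix the notation in
Section~\ref{sec:formalization}, where costs are taken non decreasing
with values in $[0,1]$. In Section~\ref{sec:arbitrary} we show that, up
to a small error, Bob can use effects from a fixed finite list
(Lemma~\ref{lmm:rounding}), Alice can use a nearly flat prior
(Lemma~\ref{lmm:flat}), and the game can be replaced by its restriction
to a few random messages (Lemma~\ref{lmm:sampling}). The first fact gives
a deterministic algorithm that finds $\epsilon$-optimal strategies for
both parties in $O(1/\epsilon)^{d+3}N\log^2N$ operations
(Theorem~\ref{thm:det}). The other two give our main result, a randomized
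algorithm that queries the channel and the cost, and finds the value and
an $\epsilon$-optimal measurement in $O(1/\epsilon)^{d+O(1)}$ operations
(Theorem~\ref{thm:main}).

In Section~\ref{sec:lower} we prove that the exponent of $1/\epsilon$ is
optimal up to a constant factor, assuming the exponential time
hypothesis. We also prove that reaching a certain constant accuracy is
NP-hard in unbounded dimension, even for transitive channels
(Theorem~\ref{thm:hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, the case
left open in Ref.~\cite{AND23} has no efficient general solution. Earlier
discussions of hardness~\cite{DBK21,Dal23} show that the guesswork is a
special case of an NP-hard problem; we supply a reduction in the opposite
direction.

Unlike the algorithm of Ref.~\cite{AND23}, ours return approximations
rather than closed forms. In Section~\ref{sec:qubit} we show that,
without transitivity and balance, the adversarial guesswork of a qubit
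channel with rational data can have algebraic degree $2^{N/2}$, and that
any number of its digits can still be found in polynomial time
(Theorem~\ref{thm:qubit}). Section~\ref{sec:conclusion} collects some
open questions.

\section{Formalization}
\label{sec:formalization}

Our notation is close to that of Ref.~\cite{AND23}. Let $\M$ be a set of
$N\ge2$ messages and $\mathcal H$ a Hilbert space of finite dimension
$d\ge2$. A c-q channel $\bs$ assigns a density matrix $\bs(m)$ on
$\mathcal H$ to each $m\in\M$. A numbering is a bijection
$\n:\{1,\dots,N\}\to\M$. A numbering-valued measurement $\bp$ is a family
of operators $\bp(\n)\ge0$ with sum $\id$.

For any cost function $\gamma:\{1,\dots,N\}\to\mathbb R$, the expected
payment on message $m$ is
\begin{align*}
  g_{\bp}(m):=\sum_{\n}\Tr[\bp(\n)\bs(m)]\,\gamma(\n^{-1}(m)).
\end{align*}
For any prior $p$ we set
\begin{align*}
  G^\gamma(p,\bs,\bp):=\sum_m p(m)g_{\bp}(m),\qquad
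  \Gm^\gamma(p,\bs):=\min_{\bp}G^\gamma(p,\bs,\bp).
\end{align*}
The latter function is concave in $p$. The adversarial guesswork is
\begin{align*}
  \Ga^\gamma(\bs):=\max_p\Gm^\gamma(p,\bs)=\min_{\bp}\max_m g_{\bp}(m),
\end{align*}
where the equality is the minimax theorem (Lemma~1 of
Ref.~\cite{AND23}). We write $N^{-1}$ for the uniform prior.

We call $\gamma$ \emph{normalized} if it is non decreasing with values in
$[0,1]$. Permuting the values of $\gamma$ does not change $\Gm^\gamma$,
so any cost can be normalized by sorting and rescaling. The usual cost,
that is, the number of queries, corresponds to $\gamma(t)=t/N$.

It is known that rank-one measurements followed by sorting are
optimal~\cite{CCWF15,HKDW22}. To state this, let
\begin{align*}
  \phi_p(\psi):=\min_{\n}\sum_t\gamma(t)\,p(\n(t))\,
  \langle\psi|\bs(\n(t))|\psi\rangle
\end{align*}
for any vector $\psi$. For normalized $\gamma$, the minimum is attained
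by listing the numbers $p(m)\langle\psi|\bs(m)|\psi\rangle$ in non
increasing order. A \emph{frame} is a finite family $(\psi_y)$ with
$\sum_y\proj{\psi_y}=\id$; in particular, $\sum_y\|\psi_y\|^2=d$. Then
\begin{align}
  \label{eq:frames}
  \Gm^\gamma(p,\bs)=\min_{\text{frames}}\sum_y\phi_p(\psi_y).
\end{align}
One inequality follows by splitting each $\bp(\n)$ into rank-one terms,
and the other by assigning each $\psi_y$ to its best numbering. The
definition of $\Gm^\gamma$ and Eq.~\eqref{eq:frames} extend to any real
$p$ and any Hermitian operators $\bs(m)$.

Since $\bs(m)\le\id$, the probability that the $t$-th query is the
correct one satisfies
\begin{align}
  \label{eq:density}
  \sum_{\n}p(\n(t))\Tr[\bp(\n)\bs(\n(t))]\le d\max_m p(m).
\end{align}

By an \emph{operation} we mean an arithmetic operation, a comparison,
the drawing of a uniformly random message, or the reading of a value of
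$\gamma$ or of an entry of a state. By \emph{time} we mean time on a
Turing machine. In that case the input is a list, of total length $L$, of
matrices over $\mathbb Q[i]$ and of rational costs. The letter $C$ denotes
absolute constants, which we do not optimize.

\section{Main results}

\subsection{Arbitrary dimensional case}
\label{sec:arbitrary}

We begin by discretizing Bob's measurement. For $\eta\in(0,1]$, let
\begin{align*}
  \Omega&:=\left\{z\in\mathbb Z[i]^d\;\middle|\;
  0<\|z\|^2\le 9d/\eta\right\},\\
  \mathcal W&:=\Big\{w:\Omega\to[0,\infty)\;\Big|\;
  \sum_z w(z)\proj z=\id\Big\}.
\end{align*}
The next lemma says that, after a little noise is added, any measurement
can be simulated by one in the polytope $\mathcal W$. This use of noise
is familiar from the construction of local hidden state
models~\cite{CGRS16,HQVPB16}. We implement it by randomized rounding,
which keeps $|\Omega|$ singly exponential in $d$.

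\begin{lmm}[Rounding]
  \label{lmm:rounding}
  One has $|\Omega|\le(137/\eta)^d$. For any c-q channel $\bs$, any
  normalized $\gamma$, and any prior $p$,
  \begin{align*}
    \min_{w\in\mathcal W}\sum_z w(z)\phi_p(z)\le\Gm^\gamma(p,\bs)+\eta.
  \end{align*}
\end{lmm}

\begin{proof}
  The unit cubes of $\mathbb R^{2d}$ centered at the points of $\Omega$
  lie in a ball of radius $4\sqrt{d/\eta}$. The volume of this ball is
  $(16\pi d/\eta)^d/d!\le(16\pi e/\eta)^d$, which proves the first claim.

  Let $\mathcal K$ be the convex cone generated by the operators
  $\proj z$ with $z\in\Omega$. Take $\psi$ with $\|\psi\|^2=d/\eta$. Round
  each of its $2d$ real coordinates to an adjacent integer, independently
  and without bias. The resulting vector $z$ satisfies
  $\|z-\psi\|\le\sqrt{2d}$, so $z\in\Omega\cup\{0\}$. Moreover,
  $\E\proj z=\proj\psi+\Sigma$, where $\Sigma$ is diagonal and
  $0\le\Sigma\le\id/2$. As $\Omega$ contains the standard basis, we get
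  $\proj\psi+\id\in\mathcal K$. By scaling and spectral decomposition,
  $X+(\eta/d)\Tr[X]\id\in\mathcal K$ for any $X\ge0$.

  Let $\bp$ attain $\Gm^\gamma(p,\bs)$. There are then weights
  $w(\n,z)\ge0$ with
  \begin{align*}
    \bp'(\n):=\frac{\bp(\n)+(\eta/d)\Tr[\bp(\n)]\id}{1+\eta}
    =\sum_z w(\n,z)\proj z.
  \end{align*}
  The measurement $\bp'$ is a mixture in which $\bp$ has weight at least
  $1-\eta$. Hence $G^\gamma(p,\bs,\bp')\le\Gm^\gamma(p,\bs)+\eta$.
  Finally, $w(z):=\sum_{\n}w(\n,z)$ defines a point of $\mathcal W$, and
  $\sum_z w(z)\phi_p(z)\le G^\gamma(p,\bs,\bp')$ by the definition of
  $\phi_p$.
\end{proof}

Bob can therefore answer any prior almost optimally by solving a linear
program. We combine this with the multiplicative weights method for
zero-sum games~\cite{FS99}.

\begin{dfn}[Lattice algorithm]
  \label{dfn:alg}
  Given $\epsilon\in(0,1)$, set $\eta:=1/\lceil4/\epsilon\rceil$ and
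  $T:=\lceil\log_2N\rceil/\eta^2$. The \emph{response} to a prior $p$ is
  the following strategy. Round each $\phi_p(z)$, $z\in\Omega$, up to a
  multiple $\tilde\phi_p(z)$ of $\eta/d$. Find a vertex $w$ of
  $\mathcal W$ that minimizes $\sum_zw(z)\tilde\phi_p(z)$. Measure
  $(w(z)\proj z)_z$, and on outcome $z$ use a numbering that attains
  $\phi_p(z)$.

  Start from $p_1:=N^{-1}$. For $j=1,\dots,T$, let $\bp_j$ be the
  response to $p_j$, let $G_j:=G^\gamma(p_j,\bs,\bp_j)$, and let
  \begin{align*}
    p_{j+1}(m):=p_j(m)\,\frac{1+\eta\,g_{\bp_j}(m)}{1+\eta\,G_j}.
  \end{align*}
  Output the averages $\bar p$, $\bar\bp$, $\bar G$ of $p_j$, $\bp_j$,
  $G_j$ over $j=1,\dots,T$.
\end{dfn}

\begin{thm}
  \label{thm:det}
  For any c-q channel $\bs$, any normalized $\gamma$, and any
  $\epsilon\in(0,1)$, the lattice algorithm uses at most
  $(C/\epsilon)^{d+3}N\log^2N$ operations, and its output satisfies
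  \begin{align*}
    \bar G-\frac\epsilon2\le\Gm^\gamma(\bar p,\bs)\le\Ga^\gamma(\bs)
    \le\max_m g_{\bar\bp}(m)\le\bar G+\frac\epsilon2.
  \end{align*}
  Moreover, the response to any prior $p$ attains $\Gm^\gamma(p,\bs)$
  within $\epsilon/2$.
\end{thm}

\begin{proof}
  Any $w\in\mathcal W$ has $\sum_zw(z)\le\sum_zw(z)\|z\|^2=d$, so
  replacing $\phi_p$ by $\tilde\phi_p$ raises the objective by at most
  $\eta$. By Lemma~\ref{lmm:rounding}, the response to $p$ costs at most
  $\Gm^\gamma(p,\bs)+2\eta$. This proves the last claim. By concavity, it
  also gives $\Gm^\gamma(\bar p,\bs)\ge\bar G-2\eta$.

  For any $m$, the bounds $x-x^2\le\ln(1+x)\le x$ for $x\ge0$ give
  \begin{align*}
    0\ge\ln p_{T+1}(m)\ge-\ln N+\eta T\left(g_{\bar\bp}(m)-\eta-\bar G\right).
  \end{align*}
  Hence $g_{\bar\bp}(m)\le\bar G+2\eta$, which completes the chain of
  inequalities.

  The set $\Omega$ can be listed coordinate by coordinate. Each
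  $\phi_p(z)$ is found by sorting, in $O(Nd^2+N\log N)$ operations. The
  dual of the linear program has $d^2$ variables and $|\Omega|$
  constraints, whose coefficients have $O(\log(d/\eta))$ bits. The
  ellipsoid method, with separation done by scanning the constraints,
  yields an optimal vertex $w$ in
  $|\Omega|\,\mathrm{poly}(d,\log(1/\eta))$
  operations~\cite[Lemma~6.5.15]{GLS93}. Multiplying by $T$ gives the
  stated bound, since powers of $d$ are absorbed in $C^d$ and powers of
  $\log(1/\eta)$ in one factor $C/\epsilon$.
\end{proof}

For rational input, $g_{\bp_j}$ depends on $p_j$ only through the choice
of a vertex and of some numberings. All the numbers involved thus have
length polynomial in $L$ and $1/\epsilon$, and the algorithm runs in time
$(C/\epsilon)^{d+C}L^{C}$.

We now remove the dependence on $N$. The obstacle is that Alice might
concentrate her prior on a few messages, which a random sample would
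miss. The next lemma shows that she gains little by doing so.

\begin{lmm}[Flattening]
  \label{lmm:flat}
  For any c-q channel $\bs$, any normalized $\gamma$, and any $K\ge d$,
  there is a prior $p$ with $\max_mp(m)\le K/N$ and
  \begin{align*}
    \Gm^\gamma(p,\bs)\ge\Ga^\gamma(\bs)-d/K.
  \end{align*}
\end{lmm}

\begin{proof}
  Let $\mathcal D$ be the set of priors bounded by $K/N$, and let $V$ be
  the maximum of $\Gm^\gamma(\cdot,\bs)$ on $\mathcal D$. By the minimax
  theorem, some $\bp$ satisfies $G^\gamma(p,\bs,\bp)\le V$ for all
  $p\in\mathcal D$. Let $\mathcal B:=\{m\mid g_{\bp}(m)>V\}$. Then
  $|\mathcal B|<N/K$, as otherwise the uniform prior on $\mathcal B$
  would lie in $\mathcal D$.

  Let $\nu(t)$ be the probability that the $t$-th query is correct under
  $\bp$ and the prior $N^{-1}\in\mathcal D$. Then
  $\sum_t\nu(t)\gamma(t)\le V$, and $\nu(t)\le d/N$ by
  Eq.~\eqref{eq:density}. For any numbering $\n$, define
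  \begin{align*}
    P_{\n}(m,t):=\begin{cases}
      \nu(t)&\text{if }m\in\mathcal B,\\
      1-d/K&\text{if }m\notin\mathcal B\text{ and }m=\n(t),\\
      0&\text{otherwise.}
    \end{cases}
  \end{align*}
  Each row of this matrix sums to at most one, and each column to at most
  $|\mathcal B|d/N+1-d/K\le1$. Its entries can therefore be increased so
  as to make it doubly stochastic. The rows in $\mathcal B$ already sum
  to one and do not change. By Birkhoff's theorem, the resulting entries
  are the probabilities that some random numbering puts $m$ in position
  $t$.

  Let Bob measure $\bp$ and, on outcome $\n$, use this random numbering.
  On $m\in\mathcal B$ he pays $\sum_t\nu(t)\gamma(t)\le V$. On
  $m\notin\mathcal B$ he pays at most $(1-d/K)g_{\bp}(m)+d/K\le V+d/K$.
  Hence $\Ga^\gamma(\bs)\le V+d/K$.
\end{proof}

To compare games with different numbers of messages, we need a cost
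defined on a continuum. For any integer $1\le\Lambda\le N$, let
$\chi:[0,1]\to[0,1]$ be the piecewise linear interpolation of the values
\begin{align*}
  \chi(j/\Lambda):=\gamma\left(\max\{1,\lceil jN/\Lambda\rceil\}\right),
  \qquad j=0,\dots,\Lambda.
\end{align*}
It is non decreasing and $\Lambda$-Lipschitz. Given independent uniformly
random messages $m_1,\dots,m_s$, the \emph{sampled game} has messages
$1,\dots,s$, channel $\hat\bs(i):=\bs(m_i)$, and cost
$\hat\gamma(t):=\chi(t/s)$. The next lemma is in the spirit of the
estimation of graph parameters from random induced
subgraphs~\cite{GGR98}.

\begin{lmm}[Sampling]
  \label{lmm:sampling}
  Let $D\ge2$ and $1/\eta\ge2$ be integers, let $\delta\in(0,1)$ and
  $\Lambda:=(D/\eta)^2$, and suppose that
  \begin{align}
    \label{eq:size}
    N\ge s\ge C\left(\frac D\eta\right)^6\ln\frac D{\eta\delta}.
  \end{align}
  For any c-q channel $\bs$ of dimension $d\le D$ and any normalized
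  $\gamma$, with probability at least $1-\delta$ one has
  \begin{align*}
    \left|\Ga^{\hat\gamma}(\hat\bs)-\Ga^\gamma(\bs)\right|&\le7\eta,\\
    \left|\Gm^{\hat\gamma}(s^{-1},\hat\bs)-\Gm^\gamma(N^{-1},\bs)\right|
    &\le7\eta.
  \end{align*}
\end{lmm}

\begin{proof}
  Set $K:=D/\eta$, so that $\Lambda=K^2$, and $\gamma'(t):=\chi(t/N)$.

  \emph{Smoothing.} For each $j$, at most $2N/\Lambda$ integers $t$
  satisfy $(j-1)/\Lambda<t/N\le j/\Lambda$. For these, both $\gamma(t)$
  and $\gamma'(t)$ lie between $\chi((j-1)/\Lambda)$ and
  $\chi(j/\Lambda)$. Hence $\sum_t|\gamma(t)-\gamma'(t)|\le2N/\Lambda$. By
  Eq.~\eqref{eq:density}, replacing $\gamma$ by $\gamma'$ changes
  $\Gm(p,\bs)$ by at most $2dK/\Lambda\le2\eta$ for any prior $p\le K/N$.
  By Lemma~\ref{lmm:flat}, applied to both costs, it changes $\Ga(\bs)$
  by at most $3\eta$. It thus suffices to prove both claims with
  $\gamma'$ in place of $\gamma$ and $4\eta$ in place of $7\eta$. From
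  now on $g_{\bp}$ and $\phi_p$ refer to $\gamma'$.

  \emph{Upper bound.} Fix a measurement $\bp$ for the original game. In
  the sampled game, let Bob measure $\bp$ and, on outcome $\n$, query the
  indices $i$ in non decreasing order of $\n^{-1}(m_i)$. The position of
  $i$ is at most $1+B_{i,\n}$, where $B_{i,\n}$ counts the indices
  $j\ne i$ with $\n^{-1}(m_j)\le\n^{-1}(m_i)$. On message $i$ he
  therefore pays at most
  \begin{align*}
    Z_i:=\sum_{\n}\Tr[\bp(\n)\bs(m_i)]\,
    \chi\!\left(\frac{1+B_{i,\n}}s\right).
  \end{align*}
  Condition on $m_i$. Then $B_{i,\n}$ is binomial with parameters $s-1$
  and $x:=\n^{-1}(m_i)/N$, so $\E|(1+B_{i,\n})/s-x|\le2/\sqrt s$. Thus
  \begin{align*}
    \E[Z_i\mid m_i]\le g_{\bp}(m_i)+2\Lambda/\sqrt s\le g_{\bp}(m_i)+\eta.
  \end{align*}
  Changing one $m_j$ with $j\ne i$ changes $Z_i$ by at most $\Lambda/s$.
  By McDiarmid's inequality~\cite{McD89} and a union bound,
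  $Z_i\le g_{\bp}(m_i)+2\eta$ for all $i$, except with probability
  $s\exp(-2s\eta^2/\Lambda^2)$. With $A:=\Lambda^2/\eta^2\le(D/\eta)^6$,
  this probability is at most $Ae^{-s/A}\le\delta/5$, by
  Eq.~\eqref{eq:size}.

  Taking a minimax $\bp$ gives
  $\Ga^{\hat\gamma}(\hat\bs)\le\Ga^{\gamma'}(\bs)+2\eta$. Now take $\bp$
  optimal for the uniform prior. By Hoeffding's inequality, the average
  of the $g_{\bp}(m_i)$ exceeds its mean by more than $\eta$ with
  probability at most $e^{-2s\eta^2}\le\delta/5$. Outside these events,
  $\Gm^{\hat\gamma}(s^{-1},\hat\bs)\le\Gm^{\gamma'}(N^{-1},\bs)+3\eta$.

  \emph{Lower bound.} Fix a prior $p\le K/N$. For Hermitian $X$ and real
  $r$, let $S_X(r)$ be the fraction of messages with
  $Np(m)\Tr[X\bs(m)]>r$, and let $\hat S_X(r)$ be the same fraction in
  the sample. These sets of messages are preimages of half-spaces of
  $\mathbb R^{d^2}$, so they form a class of VC dimension at most
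  $d^2+1$. For a class of VC dimension $v$, a sample of size
  $O((v+\ln(1/\delta))/\alpha^2)$ estimates all the fractions within
  $\alpha$ with probability $1-\delta$~\cite{VC71,LLS01}. Hence, except
  with probability $\delta/5$,
  \begin{align}
    \label{eq:vc}
    |S_X(r)-\hat S_X(r)|\le1/\Lambda\qquad\text{for all $X$ and $r$.}
  \end{align}
  Let $W:=(N/s)\sum_ip(m_i)$. Integrating Eq.~\eqref{eq:vc} over
  $r\in[0,K]$ with $X=\id$ gives $|W-1|\le1/K\le\eta$. In particular,
  $\hat p(i):=Np(m_i)/(sW)$ is a prior for the sampled game.

  The function $\Gamma(x):=\int_0^x\chi$ is $1$-Lipschitz. Since $\chi$
  is monotone, for any integers $0\le k\le n$ with $n\ge1$ one has
  \begin{align*}
    \Gamma(k/n)\le\frac1n\sum_{t=1}^k\chi(t/n)\le\Gamma(k/n)+\frac1n.
  \end{align*}
  Let $\psi$ be a unit vector and $X=\proj\psi$. The numbers
  $Np(m)\Tr[X\bs(m)]$ lie in $[0,K]$, and after sorting, those that
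  exceed $r$ occupy the first $NS_X(r)$ positions. Therefore
  \begin{align*}
    \phi_p(\psi)=\int_0^K\frac1N\sum_{t=1}^{NS_X(r)}\chi(t/N)\,dr
    \le\int_0^K\Gamma(S_X(r))\,dr+\frac KN.
  \end{align*}
  In the same way, the corresponding function for the sampled game
  satisfies $W\hat\phi_{\hat p}(\psi)\ge\int_0^K\Gamma(\hat S_X(r))\,dr$.
  By Eq.~\eqref{eq:vc} and $N\ge\Lambda$, we obtain
  $W\hat\phi_{\hat p}(\psi)\ge\phi_p(\psi)-2/K$. Rescale this inequality
  and sum it over any frame. By Eq.~\eqref{eq:frames},
  \begin{align*}
    \Gm^{\hat\gamma}(\hat p,\hat\bs)+\eta
    \ge W\,\Gm^{\hat\gamma}(\hat p,\hat\bs)
    \ge\Gm^{\gamma'}(p,\bs)-2\eta.
  \end{align*}
  Taking the prior given by Lemma~\ref{lmm:flat} for $\gamma'$ yields
  $\Ga^{\hat\gamma}(\hat\bs)\ge\Ga^{\gamma'}(\bs)-4\eta$. Taking
  $p=N^{-1}$, for which $\hat p=s^{-1}$, yields the other lower bound.
  In total, we excluded five events of probability at most $\delta/5$.
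\end{proof}

For any measurement $\bmu$, let $\bmu\circ\bs$ be the channel that maps
$m$ to the diagonal matrix of the outcome probabilities
$\Tr[\bmu(y)\bs(m)]$. Its adversarial guesswork is what Bob pays when he
is committed to measuring $\bmu$. We can now prove our main result.

\begin{thm}
  \label{thm:main}
  There is a randomized algorithm that, for any c-q channel $\bs$, any
  normalized $\gamma$, and any $\epsilon\in(0,1)$, reads at most
  $(d/\epsilon)^C$ states and values of $\gamma$, performs at most
  $(C/\epsilon)^{d+C}$ operations, and outputs a number $\bar G$ and a
  measurement $\bmu$ such that, with probability at least $0.99$,
  \begin{align*}
    \left|\bar G-\Ga^\gamma(\bs)\right|\le\epsilon
    \qquad\text{and}\qquad
    \Ga^\gamma(\bmu\circ\bs)\le\Ga^\gamma(\bs)+\epsilon.
  \end{align*}
  The same holds with $\Gm^\gamma(N^{-1},\cdot)$ in place of
  $\Ga^\gamma(\cdot)$.
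\end{thm}

\begin{proof}
  Let $\eta:=1/\lceil15/\epsilon\rceil$. Consider the lattice algorithm,
  run with accuracy $\eta$ on a game with $s$ messages. It selects
  $T=O(\eta^{-2}\log s)$ vertices $w_1,\dots,w_T$ of a polytope that
  depends only on $d$ and $\eta$. Its strategy $\bar\bp$ is a
  post-processing of the measurement
  \begin{align*}
    \bmu(j,z):=\frac1T\,w_j(z)\proj z.
  \end{align*}
  A vertex has at most $d^2$ nonzero entries and is determined by its
  support. Hence $\bmu$ has at most $D:=Td^2$ nonzero effects, and it
  belongs to a family $\mathcal F$ that depends only on $d$, $\eta$, and
  $s$, with $|\mathcal F|\le(1+|\Omega|)^D$. Set
  $\delta:=0.01/(1+|\mathcal F|)$. The right hand side of
  Eq.~\eqref{eq:size} is then bounded by a polynomial in $d$, $1/\eta$,
  and $\log s$. We can therefore fix $s=(d/\eta)^{O(1)}$ that exceeds it.

  If $N<s$, run the lattice algorithm on $\bs$ itself and apply
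  Theorem~\ref{thm:det}. Otherwise, run it on the sampled game, whose
  description requires $s$ states and $\Lambda+1$ values of $\gamma$. In
  both cases output $\bar G$ and $\bmu$. The number of operations is at
  most $(C/\eta)^{d+3}s\log^2s$, which has the stated form.

  In the second case, with probability at least $0.99$ the conclusion of
  Lemma~\ref{lmm:sampling} holds simultaneously for $\bs$ and for its
  compositions with all the members of $\mathcal F$. Together with
  Theorem~\ref{thm:det}, this gives $|\bar G-\Ga^\gamma(\bs)|\le8\eta$ and
  \begin{align*}
    \Ga^\gamma(\bmu\circ\bs)
    \le\Ga^{\hat\gamma}(\bmu\circ\hat\bs)+7\eta
    \le\Ga^{\hat\gamma}(\hat\bs)+8\eta
    \le\Ga^\gamma(\bs)+15\eta.
  \end{align*}
  For the uniform prior, repeat the argument with a single response in
  place of the $T$ rounds.
\end{proof}

For the usual cost, the error can be made relative.

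\begin{cor}[Number of queries]
  \label{cor:relative}
  For any c-q channel $\bs$, any $\epsilon\in(0,1)$, and $\gamma(t)=t$,
  both $\Ga^\gamma(\bs)$ and $\Gm^\gamma(N^{-1},\bs)$ can be found within
  a factor $1\pm\epsilon$, with probability at least $0.99$, in
  $(Cd/\epsilon)^{d+C}$ operations.
\end{cor}

\begin{proof}
  By Eq.~\eqref{eq:density}, under the uniform prior Bob succeeds within
  $x$ queries with probability at most $xd/N$. Both quantities are thus
  at least $\int_0^{N/d}(1-xd/N)\,dx=N/(2d)$. Apply
  Theorem~\ref{thm:main} to the cost $t/N$ with accuracy $\epsilon/(2d)$.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

In this section $\gamma(t)=t/N$. We shall use the identity
\begin{align}
  \label{eq:gini}
  \sum_{t=1}^Nt\,x_t=\frac{N+1}2\sum_tx_t-\frac12\sum_{t<t'}|x_t-x_{t'}|,
\end{align}
valid for any reals $x_1\ge\dots\ge x_N$. We shall also use the fact that
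$\Gm^\gamma(p,\cdot)$ is additive over the blocks of a block diagonal
channel, which holds because only the diagonal blocks of each $\bp(\n)$
matter.

We first show that an erasure takes away any advantage that Alice draws
from choosing the prior.

\begin{lmm}[Erasure]
  \label{lmm:erasure}
  For any c-q channel $\br$, the channel
  $\bs(m):=\frac13\br(m)\oplus\frac23$, which has one more dimension,
  satisfies
  \begin{align*}
    \Ga^\gamma(\bs)=\Gm^\gamma(N^{-1},\bs)
    =\frac13\Gm^\gamma(N^{-1},\br)+\frac{N+1}{3N}.
  \end{align*}
\end{lmm}

\begin{proof}
  Let $g:=g_{\bp}$, where $\bp$ attains $V:=\Gm^\gamma(N^{-1},\br)$. For
  any prior $p$, let $\Delta:=\sum_{m<m'}|p(m)-p(m')|$. As $g$ takes
  values in $[0,1]$,
  \begin{align*}
    \Gm^\gamma(p,\br)&\le\sum_mp(m)g(m)\\
    &=V+\frac1N\sum_{m<m'}(p(m)-p(m'))(g(m)-g(m'))\le V+\frac\Delta N.
  \end{align*}
  By Eq.~\eqref{eq:gini}, the one-dimensional block contributes
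  $(N+1-\Delta)/(3N)$. Hence $\Gm^\gamma(p,\bs)\le V/3+(N+1)/(3N)$, with
  equality for $p=N^{-1}$.
\end{proof}

Our reduction stores a block of Boolean variables in the phase of a
single amplitude. It uses polygons inscribed in the unit circle to
penalize forbidden values quadratically, and a small additional term to
reward satisfied constraints. This scheme appears in the proof by Das et
al.~\cite{Das26} that norm maximization over zonotopes is W[1]-hard; see
that paper and Ref.~\cite{DJ26} for related work, including lower bounds
in terms of the accuracy. In our setting two more things are needed: the
optimal vectors must form a measurement, and the gap must not shrink with
the dimension.

We recall that a centrally symmetric polygon is a Minkowski sum of
segments, one for each pair of opposite sides. Thus, for any finite
nonempty set $P=-P$ of complex numbers of modulus one,
\begin{align}
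  \label{eq:polygon}
  h_P(x):=\max_{\zeta\in P}\re(\bar\zeta x)
  =\sum_{j=1}^{|P|/2}|\re(\bar w_jx)|,\qquad x\in\mathbb C,
\end{align}
where the $2w_j$ are consecutive sides of the convex hull of $P$. For
$P=\{\pm\zeta\}$ one takes $w_1=\zeta$. We call the $w_j$ the generators
of $P$. They satisfy $|w_j|\le1$ and $\sum_j|w_j|\le\pi/2$, since the
perimeter is at most $2\pi$.

\begin{lmm}[Reduction]
  \label{lmm:reduction}
  For any 3-CNF formula with $\ell$ clauses and any positive integers $b$
  and $1/\kappa$, one can construct in time
  $\mathrm{poly}(\ell,2^b,1/\kappa)$ a rational number $\vartheta$ and a
  c-q channel $\bs$ of dimension $d\le2\lceil\ell/b\rceil+2$ such that
  $\Ga^\gamma(\bs)=\Gm^\gamma(N^{-1},\bs)$ and:
  \begin{enumerate}
  \item if the formula is satisfiable, then $\Ga^\gamma(\bs)\le\vartheta$;
  \item if every assignment violates at least $\kappa\ell$ clauses, then
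    $\Ga^\gamma(\bs)\ge\vartheta+3\kappa^62^{-150b}$.
  \end{enumerate}
\end{lmm}

\begin{proof}
  Set
  \begin{align*}
    q:=8^b,\quad Q:=2q^2,\quad\omega:=e^{2\pi i/Q},\quad
    \xi:=\frac\kappa{3Q^2},\quad\lambda:=\frac{\xi^2}{16Q^2}.
  \end{align*}
  Then $1/\lambda=144Q^6/\kappa^2$ is an integer, and
  $\lambda^3\ge\kappa^62^{-150b}$.

  \emph{A labeling problem.} Split the clauses into $\lceil\ell/b\rceil$
  groups of size at most $b$, called left vertices. Split the at most
  $3\ell$ variables into at most $\lceil\ell/b\rceil$ groups of size at
  most $3b$, called right vertices. Let $\mathcal V$ be the set of all
  the vertices. A label $r\in\{0,\dots,q-1\}$ is read as $3b$ bits. At a
  left vertex it gives a truth value to each occurrence of a variable in
  its clauses, and at a right vertex to each of its variables.

  For each occurrence of a variable in a clause, add an edge between the
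  two groups concerned. Labels $(r,r')$ satisfy this edge if $r$ makes
  the clause true and gives the occurrence the value that $r'$ gives the
  variable. The multiset $\mathcal E$ of edges has at most $3\ell$
  elements. In case~1 some labeling satisfies all the edges. In case~2
  every labeling violates at least $\kappa|\mathcal E|/3$ edges, because
  each clause that is false under the right labels has a violated edge.

  \emph{Labels as phases.} Let $P_v:=\{\pm\omega^r\}_{0\le r<q}$ for a
  left vertex $v$, and $P_v:=\{\pm\omega^{qr}\}_{0\le r<q}$ for a right
  one. Each point of $P_v$ determines a label $r$, regardless of its
  sign. Let $P_0$ be the set of $2Q$-th roots of unity. For any edge
  $e=(u,v)$, with $u$ on the left, let
  \begin{align*}
    P_e:=\left\{\zeta\;\middle|\;\zeta^2=\pm\omega^{r+qr'}
    \text{ for some $(r,r')$ satisfying $e$}\right\}\subseteq P_0.
  \end{align*}
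  This set is nonempty and symmetric. Let $w_j$ and $w'_k$ be the
  generators of $P_e$ and $P_0$. For $x\in\mathbb C^{\mathcal V}$, define
  \begin{align*}
    F_e(x):=\frac12\sum_{j,k}
    \left|\re\left(\bar w_j\bar w'_kx_u+\bar w_jw'_kx_v\right)\right|.
  \end{align*}
  This function is $(\pi^2/8)$-Lipschitz in each of $x_u$ and $x_v$.

  Suppose that $x_u=\alpha^2\in P_u$ and $x_v=\beta^2\in P_v$, so that
  $\alpha,\beta\in P_0$. One has
  \begin{align*}
    \re\left(\bar w_j\bar w'_k\alpha^2+\bar w_jw'_k\beta^2\right)
    =2\re(\bar w_j\alpha\beta)\re(\bar w'_k\alpha\bar\beta).
  \end{align*}
  By Eq.~\eqref{eq:polygon},
  $F_e(x)=h_{P_e}(\alpha\beta)\,h_{P_0}(\alpha\bar\beta)
  =h_{P_e}(\alpha\beta)$. The number $(\alpha\beta)^2=\pm\omega^{r+qr'}$
  determines the labels $r$ and $r'$ of $x_u$ and $x_v$, because
  $0\le r+qr'<Q/2$. Hence $F_e(x)=1$ if these labels satisfy $e$, and
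  $F_e(x)\le\cos(\pi/Q)\le1-4/Q^2$ otherwise.

  Now let
  \begin{align*}
    F(x):=\sum_{e=(u,v)\in\mathcal E}
    \left[h_{P_u}(x_u)+h_{P_v}(x_v)+\xi F_e(x)\right].
  \end{align*}
  Each edge contributes at most $2q+Q^2\le2Q^2$ absolute values of real
  linear forms. After padding with zero vectors, we can thus write
  \begin{align*}
    F(x)=\sum_{m=1}^J|\re\langle a_m|x\rangle|,\qquad
    J:=2Q^2|\mathcal E|,\qquad\|a_m\|\le1.
  \end{align*}

  In case~1, $F(x)=(2+\xi)|\mathcal E|$ whenever the points $x_v\in P_v$
  encode a satisfying labeling, whatever their signs.

  In case~2, take any $x$, and let $\delta_v$ be the distance from $x_v$
  to a nearest point $\hat x_v$ of $P_v$. Then
  $h_{P_v}(x_v)=(1+|x_v|^2-\delta_v^2)/2$ and
  $F_e(x)\le F_e(\hat x)+(\pi^2/8)(\delta_u+\delta_v)$. Moreover,
  $(\pi^2/8)\xi\delta_v-\delta_v^2/2\le\xi^2$. Since the labeling encoded
  by $\hat x$ violates at least $\kappa|\mathcal E|/3$ edges,
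  $\sum_eF_e(\hat x)\le(1-4\xi)|\mathcal E|$. Altogether,
  \begin{align}
    \label{eq:sound}
    F(x)\le\sum_{(u,v)\in\mathcal E}\frac{2+|x_u|^2+|x_v|^2}2
    +(\xi-2\xi^2)|\mathcal E|.
  \end{align}

  \emph{The channel.} Let $N:=J/\lambda$, and let $a_m:=0$ for
  $J<m\le N$. On $\mathbb C|0\rangle\oplus\mathbb C^{\mathcal V}$,
  consider the Hermitian unit-trace operators
  \begin{align*}
    \bt(m):=\proj0+\lambda\left(|0\rangle\langle a_m|
    +|a_m\rangle\langle0|\right).
  \end{align*}
  The projector onto $|0\rangle+\lambda|a_m\rangle$ is within
  $2\lambda^2$ of $\bt(m)$ in trace norm. Replacing $a_m$ by a close
  rational vector, we compute states $\br(m)$ with
  $\|\br(m)-\bt(m)\|_1\le3\lambda^2$, and with $\br(m)=\bt(m)$ for $m>J$.
  Since $J/N=\lambda$,
  \begin{align}
    \label{eq:linear}
    \left|\Gm^\gamma(N^{-1},\br)-\Gm^\gamma(N^{-1},\bt)\right|
    \le3\lambda^3.
  \end{align}

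  Take any frame $(\psi_y)$. The vectors orthogonal to $|0\rangle$ have
  zero expectation on every $\bt(m)$. Write the others as
  $\psi_y=c_y(|0\rangle+x^{(y)})$, and let $x$ be the random vector equal
  to $x^{(y)}$ with probability $|c_y|^2$. Then $\E|x_v|^2\le1$ for all
  $v$, and
  $\langle\psi_y|\bt(m)|\psi_y\rangle
  =|c_y|^2(1+2\lambda\re\langle a_m|x^{(y)}\rangle)$. By
  Eqs.~\eqref{eq:frames} and~\eqref{eq:gini},
  \begin{align*}
    \Gm^\gamma(N^{-1},\bt)=\frac{N+1}{2N}-\frac\lambda{N^2}
    \max_{\text{frames}}\E\sum_{m<m'}|\re\langle a_m-a_{m'}|x\rangle|.
  \end{align*}
  The pairs with $m\le J<m'$ contribute $(N-J)F(x)$ to the last sum, and
  the other pairs contribute at most $JF(x)$. The sum therefore lies
  between $(1-\lambda)NF(x)$ and $NF(x)$. Note that
  $\lambda/N=\lambda^2/(2Q^2|\mathcal E|)$, and set
  \begin{align*}
    G_0:=\frac{N+1}{2N}-\frac{\lambda^2(2+\xi)}{2Q^2}.
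  \end{align*}

  In case~1, let $x$ range over the $2^{|\mathcal V|}$ encodings of a
  satisfying labeling. The vectors $2^{-|\mathcal V|/2}(|0\rangle+x)$
  form a frame, since summing over the signs cancels all the off-diagonal
  entries. Hence $\Gm^\gamma(N^{-1},\bt)\le G_0+\lambda^3$.

  In case~2, Eq.~\eqref{eq:sound} gives
  $\E F(x)\le(2+\xi-2\xi^2)|\mathcal E|$ for every frame. Hence
  $\Gm^\gamma(N^{-1},\bt)\ge G_0+\lambda^2\xi^2/Q^2=G_0+16\lambda^3$.

  By Eq.~\eqref{eq:linear}, $\Gm^\gamma(N^{-1},\br)$ is at most
  $G_0+4\lambda^3$ in case~1 and at least $G_0+13\lambda^3$ in case~2.
  The claim follows from Lemma~\ref{lmm:erasure}, with
  $\vartheta:=(G_0+4\lambda^3)/3+(N+1)/(3N)$.
\end{proof}

The PCP theorem~\cite{ALMSS98} states that, for some constant $\kappa>0$,
it is NP-hard to tell apart the two cases of Lemma~\ref{lmm:reduction}.
The exponential time hypothesis (ETH) is equivalent to the existence of
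$c_0>0$ such that the satisfiability of 3-CNF formulas with $\ell$
clauses cannot be decided in time $O(2^{c_0\ell})$~\cite{IPZ01}. Its gap
version (Gap-ETH)~\cite{Din16,MR17} asserts the same lower bound for
telling apart the two cases, for some constant $\kappa>0$. For randomized
algorithms one uses the randomized forms of these hypotheses.

\begin{thm}
  \label{thm:hard}
  For $\gamma(t)=t/N$, consider the problem of finding $\Ga^\gamma(\bs)$,
  or $\Gm^\gamma(N^{-1},\bs)$, within additive error $\epsilon$, the
  dimension being part of the input.
  \begin{enumerate}
  \item For some constant $\epsilon>0$ the problem is NP-hard, even for
    channels that are covariant under a transitive cyclic group.
  \item Under ETH, there is $c>0$ such that the problem cannot be solved
    in time $f(d)\,(1/\epsilon)^{cd}(L/\epsilon)^{O(1)}$ for any function
    $f$.
  \item Under Gap-ETH, there are $c,\epsilon_0>0$ such that, for every
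    fixed $\epsilon\le\epsilon_0$, the problem cannot be solved in time
    $(1/\epsilon)^{cd}L^{O(1)}$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Any accuracy $\epsilon\le\kappa^62^{-150b}$ separates the two cases of
  Lemma~\ref{lmm:reduction}. By decreasing $\kappa$, we may assume that
  $1/\kappa$ is an integer.

  For the first claim, take $b=1$ and the constant $\kappa$ of the PCP
  theorem. To add the symmetry, identify $\M$ with $\mathbb Z_N$ and let
  $\tilde\bs(m):=N^{-1}\bigoplus_{j\in\mathbb Z_N}\bs(m+j)$. A cyclic
  shift of the blocks maps $\tilde\bs(m)$ to $\tilde\bs(m+1)$. Moreover,
  \begin{align*}
    \Gm^\gamma(p,\tilde\bs)=\frac1N\sum_j\Gm^\gamma(p(\cdot-j),\bs)
    \le\Ga^\gamma(\bs),
  \end{align*}
  with equality for $p=N^{-1}$. Thus both quantities are the same for
  $\tilde\bs$ and $\bs$.

  For the second claim, fix an integer $k\ge1$ and take $\kappa=1/\ell$,
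  $b=\lceil\ell/k\rceil$, and $\epsilon=\kappa^62^{-150b}$. Then
  $d\le4k$ and $L/\epsilon\le2^{O(\ell/k)}\mathrm{poly}(\ell)$. An
  algorithm with the stated running time would decide satisfiability in
  time $2^{(600c+O(1/k))\ell}\mathrm{poly}(\ell)$. This contradicts ETH
  for $c=c_0/1200$ and large $k$.

  For the third claim, take the constant $\kappa$ of Gap-ETH, and let
  $\epsilon_0:=\min\{\kappa^{12},2^{-300}\}$ and
  $b:=\lfloor\log_2(1/\epsilon)/300\rfloor$. Then
  $2^{-600b}\le\epsilon\le\kappa^62^{-150b}$ and $d\le2\ell/b+4$. The
  stated running time is thus at most $2^{1200c\ell}\mathrm{poly}(\ell)$,
  which contradicts Gap-ETH for $c=c_0/2400$.
\end{proof}

\subsection{The qubit case}
\label{sec:qubit}

For qubits, Theorem~\ref{thm:det} takes $O(\epsilon^{-5}N\log^2N)$
operations and Theorem~\ref{thm:main} takes $\mathrm{poly}(1/\epsilon)$.
We finally turn to high precision.

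In the setting of Ref.~\cite{AND23}, the guesswork is obtained from the
data by extracting a single square root. The next lemma shows that no
formula with a bounded number of square roots covers all qubit channels
and all costs.

\begin{lmm}[Algebraic degree]
  \label{lmm:degree}
  For any even $N$, there is a qubit c-q channel with rational entries
  whose adversarial guesswork for the cost $\gamma=(0,1,\dots,1)$ has
  degree $2^{N/2}$ over $\mathbb Q$.
\end{lmm}

\begin{proof}
  Take $N/2$ distinct primes $q_j\equiv1\pmod4$ and write
  $q_j=a_j^2+b_j^2$ with integers $a_j,b_j$. Consider the $N$ states with
  Bloch vectors $\pm(a_j,0,b_j)/q_j$. The largest eigenvalue of both
  states of the $j$-th pair is $\lambda_j:=(1+q_j^{-1/2})/2$.

  Suppose that Bob's first query is correct with probability at least $P$
  on every message. The effect for querying first a given message of the
  $j$-th pair then has trace at least $P/\lambda_j$. These effects sum to
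  $\id$, so $P\sum_j1/\lambda_j\le1$. Equality is attained by taking as
  effects the projectors on the top eigenvectors, multiplied by
  $P/\lambda_j$. Hence
  \begin{align*}
    \frac1{1-\Ga^\gamma(\bs)}=\sum_j\frac1{\lambda_j}
    =2\sum_j\frac{q_j-\sqrt{q_j}}{q_j-1}.
  \end{align*}
  Each choice of signs for the square roots gives a Galois conjugate of
  this number. These $2^{N/2}$ conjugates are distinct, because the
  $\sqrt{q_j}$ are linearly independent over $\mathbb Q$.
\end{proof}

The digits of the adversarial guesswork can nevertheless be found
efficiently. For a fixed prior, we use as a subroutine the known
enumeration of linearly induced orders~\cite{Cov67,OR04}.

\begin{thm}
  \label{thm:qubit}
  For any qubit c-q channel $\bs$ and any cost function $\gamma$, given
  by rational data of length $L$, and for any positive integer $k$, the
  adversarial guesswork $\Ga^\gamma(\bs)$ can be found within $2^{-k}$ in
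  time polynomial in $L$ and $k$.
\end{thm}

\begin{proof}
  We may assume that $\gamma$ is normalized, at the price of
  $\mathrm{poly}(L)$ more digits. We use the following consequence of
  Theorem~4.3.13 of Ref.~\cite{GLS93}. Consider a convex body, given by a
  membership test and by an inner and an outer ball, and a concave
  Lipschitz function on the ambient space, given by an oracle that
  evaluates it to any requested precision. Then the maximum of the
  function on the body can be found within $2^{-k}$ in oracle time
  polynomial in $k$, in the dimension, and in the encoding lengths of the
  balls and of the Lipschitz constant.

  The function $\Gm^\gamma(\cdot,\bs)$ is concave on $\mathbb R^N$ and
  $1$-Lipschitz for the $\ell_1$ norm, and the priors form such a body
  once one coordinate is eliminated. It thus suffices to evaluate
  $\Gm^\gamma(p,\bs)$ for rational $p$ in polynomial time.

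  In the four-dimensional real space of Hermitian operators $X$, consider
  the hyperplanes
  \begin{align*}
    \Tr\left[X\left(p(m)\bs(m)-p(m')\bs(m')\right)\right]=0,
  \end{align*}
  one for each pair for which the difference is nonzero. They define
  $O(N^6)$ open cells, and a point in each cell can be listed in
  polynomial time~\cite[Lemmas~2.1 and~2.2]{OR04}. For each listed point
  $X$, take a numbering that sorts the numbers $p(m)\Tr[X\bs(m)]$. It
  sorts them on the whole closure of the cell. Hence, for every $\psi$,
  one of these numberings attains $\phi_p(\psi)$.

  By Eq.~\eqref{eq:frames}, $\Gm^\gamma(p,\bs)$ is therefore the minimum
  of a linear function over the measurements with these $n=O(N^6)$
  outcomes. The case $n=1$ is trivial. Otherwise, once one effect is
  eliminated, these measurements form a convex body with a polynomial
  time membership test. In Hilbert--Schmidt norm, the body contains the
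  ball of radius $n^{-2}$ around $(\id/n,\dots,\id/n)$ and lies in the
  concentric ball of radius $2n$. A second application of the result
  quoted above completes the proof.
\end{proof}

\section{Conclusion and outlooks}
\label{sec:conclusion}

We have shown that the adversarial guesswork of any c-q channel, for any
normalized cost, is determined within $\epsilon$ by a random sample of
$\mathrm{poly}(d/\epsilon)$ of its states. From such a sample, the value
and a nearly optimal measurement can be found in
$O(1/\epsilon)^{d+O(1)}$ operations. Under ETH the exponent cannot be made
sublinear in $d$, and in unbounded dimension the problem is NP-hard at
constant accuracy even under a transitive symmetry. For qubits, any number
of digits can be obtained in polynomial time.

Our upper and lower bounds on the exponent differ by a large constant
factor, and we have not tried to find the least number of states that
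must be sampled. It would also be interesting to know which approximation
ratios for the expected number of queries can be achieved in polynomial
time in unbounded dimension, since Theorem~\ref{thm:hard} excludes only
ratios close to one. Finally, our reduction relies on an erasure to fix
Alice's prior, so it does not settle the complexity of the adversarial
problem for channels with pure outputs.

\end{document}
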